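# No strongly polynomial upper bound on the Vavasis–Ye constant unless factoring is easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The layered-step interior-point algorithm of Vavasis and Ye depends on a constant $\bar\chi_A$ of the $m\times n$ coefficient matrix. Megiddo, Mizuno and Tsuchiya modified the algorithm so that any upper bound on $\bar\chi_A$, however crude, suffices, and left open how to obtain one cheaply. We consider algorithms that access the entries of $A$ only through arithmetic operations and comparisons. If factoring Blum integers is hard for polynomial-size circuits, we prove that no strongly polynomial algorithm computes any upper bound on $\bar\chi_A$, or on its scaling-invariant version. If factoring is subexponentially hard, $2^{n^{\Omega(1)}}$ operations are needed. For matrices with a fixed large number $q$ of distinct entries, the complexity is $n^{\Theta(q)}$ under the first assumption. These lower bounds concern algorithms whose intermediate numbers have polynomially bounded length. They extend to the full real-number model with square roots if factoring is hard in that model.

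*Keywords:* Linear programming; Layered-step interior-point method; Condition number; Strongly polynomial algorithm; Pseudorandom function

## 1. Introduction

Vavasis and Ye [1] gave an interior-point algorithm for linear programming whose number of arithmetic operations depends only on the coefficient matrix $A$. The dependence is through $\log\bar\chi_A$, where

$$\bar\chi_A=\sup\{\|A^{\mathrm T}(ADA^{\mathrm T})^{-1}AD\| : D \text{ positive diagonal}\}.$$

Their algorithm needs a reasonably accurate estimate of this constant. Megiddo, Mizuno and Tsuchiya [2] removed the estimate from the computation of the search direction. It remains only in the big-$M$ initialization, where overestimating it costs nothing. They closed their paper by observing that a cheap way to compute any upper bound on $\bar\chi_A$ would therefore settle the initialization.

The request looks modest. Khachiyan [3] and Tunçel [4] proved that approximating extremal subdeterminants and $\bar\chi_A$ is NP-hard, even within factors exponential in the dimension. Such results say nothing about arbitrary upper bounds, since $2^{O(L)}$ is one for a rational matrix of bit length $L$. The difficulty appears in the model of [1,2], where the entries are numbers to compute with and $L$ is not available.

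Later work has found ways around the question. Dadush, Huiberts, Natura and Végh [5] compute a lower estimate of $\bar\chi_A$ within a factor $n(\bar\chi_A^*)^2$, where $\bar\chi^*_A=\inf_D\bar\chi_{AD}$ is itself unknown. The algorithms of [5,6] guess a bound and square it upon failure. A recent preprint [7], which improves a 2026 algorithm of OpenAI, solves linear programming itself in strongly polynomial time. None of these methods returns an upper bound on $\bar\chi_A$.

In this paper we show that no strongly polynomial algorithm does, provided that there are pseudorandom functions computed by polynomial-size branching programs. By a theorem of Naor and Reingold [8], such functions exist if factoring Blum integers is hard. The result holds for $\bar\chi_A^*$ and for matrices with at most three nonzeros per column. Under subexponential hardness the lower bound becomes $2^{n^{\Omega(1)}}$, while enumerating the bases takes $2^nn^{O(1)}$ operations. The same conclusions hold for bounding the vertices of a polyhedron and for bounding the nonzero minors of a matrix away from zero. For algorithms that take square roots or create very long numbers, we need the hardness assumption to hold against such algorithms too.

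We also determine how far the natural positive approach goes. Simultaneous Diophantine approximation, as used by Frank and Tardos [9], bounds $\bar\chi_A$ in $n^{O(q)}$ operations when $A$ has $q$ distinct entries. Under the same assumption, the exponent must grow linearly with $q$.

The proof has two parts. First, $\bar\chi_A$ is finite for every matrix but blows up near certain degenerate ones. Three runs of a bounding algorithm can therefore tell the values of short arithmetic programs from most other integers. Second, we construct short arithmetic programs whose values are pseudorandom integers, far longer than the programs.

Using pseudorandomness to exclude an efficient test follows Razborov and Rudich [10]. The lack of an arithmetic counterpart based on standard assumptions is discussed in [11,12]. The obstacle is that the arithmetic form of a Boolean pseudorandom function may reveal its key at non-Boolean points. We hide what it reveals under a slightly shorter pseudorandom number, and obtain that number recursively. The ingredients are known: Chinese-remainder batching and noise flooding from homomorphic encryption [13,14] and, in Section 5, Behrend's spheres [15]. To our knowledge, the recursion and the test are new.

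## 2. Model and main results

Throughout, $A$ is an $m\times n$ matrix of rank $m$, and logarithms are to base 2. A *basis* is a set $I$ of $m$ columns with $A_I$ nonsingular, and its *tableau* is $A_I^{-1}A$. We use the identity [1,16]

$$\bar\chi_A=\max_I\|A_I^{-1}A\|. \tag{1}$$

An *arithmetic algorithm* is a finite program that operates on real numbers by addition, subtraction, multiplication, division, comparison and square root. These are the operations counted in [2]. The program may contain finitely many real constants. It has no rounding operation and no access to numerators or denominators. Every step is counted.

An arithmetic algorithm is *rational* if it takes no square roots, has only the constants 0 and 1, and on rational input creates only numbers whose length is polynomial in the input length and the number of steps. A rational algorithm need only be correct on rational inputs. It is *strongly polynomial* if it takes $n^{O(1)}$ steps.

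An algorithm *bounds* a quantity if it returns a finite number at least as large. Since $\bar\chi_A^*\le\bar\chi_A$, an algorithm that bounds $\bar\chi_A$ also bounds $\bar\chi^*_A$.

### 2.1. Pseudorandom functions

A *branching program of size* $d$ on inputs $x\in\{0,1\}^\lambda$ has layers $0,\dots,d$ of at most $d$ nodes each, a source in layer 0 and a sink in layer $d$. Each node outside the last layer has two arcs into the next layer, labelled by the *literals* $x_i$ and $1-x_i$ for some $i$. The output is 1 if the path from the source along literals of value 1 ends at the sink, and 0 otherwise.

A *keyed family* specifies, for each $\lambda$, a distribution of keys $k$ and functions $F_k:\{0,1\}^\lambda\to\{0,1\}$. Each $F_k$ must have a branching program of size $d=\lambda^a$, where $a\ge1$ is a fixed integer.

A *distinguisher* is a fixed program together with, for each $\lambda$, an advice string of bits and a list of distinct inputs. It receives one bit per listed input, and accepts or rejects. Its *advantage* is the absolute difference between its acceptance probabilities when the bits are the values of $F_k$ and when they are independent and uniform. Its *cost* is the length of the advice and the list plus its worst-case number of steps. It is *Boolean* if the program is a Turing machine, and *real* if the program is an arithmetic algorithm.

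A family is *$S$-secure* if no distinguisher has cost at most $S(\lambda)$ and advantage at least $1/S(\lambda)$ for all large $\lambda$. Our hypotheses are as follows.

- **(H)** Some keyed family is $\lambda^c$-secure against Boolean distinguishers for every constant $c$.
- **(H⁺)** Some keyed family is $2^{\lambda^\alpha}$-secure against Boolean distinguishers for some $\alpha>0$.

Their *real versions* are the same statements for real distinguishers.

Naor and Reingold [8] construct functions with polynomial-size, constant-depth threshold circuits. They show that any distinguisher for these functions can be used as a subroutine to factor random Blum integers, with overhead polynomial in its cost and inverse advantage. By Barrington's theorem [17], these functions have polynomial-size branching programs. Thus (H) holds if factoring Blum integers is hard for polynomial-size circuits, and (H⁺) holds if it is hard for circuits of size $2^{\lambda^{\alpha'}}$ for some $\alpha'>0$. The real versions follow from the stronger assumptions that factoring is equally hard for arithmetic algorithms with advice.

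### 2.2. Statements

**Theorem 1.**

(i) *Under* (H), *no strongly polynomial algorithm bounds $\bar\chi_A^*$.*

(ii) *Under* (H⁺), *there is an $\varepsilon>0$ such that no rational algorithm bounds $\bar\chi^*_A$ in $O(2^{n^\varepsilon})$ steps.*

(iii) *Under the real version of* (H), *respectively* (H⁺), *no arithmetic algorithm bounds $\bar\chi^*_A$ in $n^{O(1)}$ steps, respectively in $O(2^{n^\varepsilon})$ steps for some $\varepsilon>0$.*

*These statements hold even for matrices with at most three nonzeros per column and at most one non-integer entry.*

**Theorem 2.** *Fix $q$, and consider matrices whose entries take at most $q$ distinct values.*

(i) *A rational algorithm bounds $\bar\chi_A$ in $n^{O(q)}$ steps, and it is correct for all real inputs.*

(ii) *If $q\ge9$ and* (H) *holds, no rational algorithm bounds $\bar\chi_A^*$ in $O(n^{(q-5)/34})$ steps. Under the real version of* (H), *no arithmetic algorithm does.*

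## 3. A test obtained from a bounding algorithm

In this section we turn a bounding algorithm into a test on integers. The test accepts the value of every short program and few integers altogether.

### 3.1. A matrix containing all short chains

Let $\xi=(\xi_1,\dots,\xi_h)$ be a vector of integers, called *multipliers*.

**Definition 1.** A *chain of length* $s$ is a sequence $P_1=1,P_2,\dots,P_s$ in which each $P_j$ with $j\ge2$ is given by one of the instructions

$$P_j=0,\qquad P_j=P_i+P_{i'},\qquad P_j=\xi_lP_i\qquad(1\le i\le i'<j,\ 1\le l\le h).$$

Its *value* is $P_s$.

A chain can be lengthened without changing its value by inserting zeros.

Let $e_0,\dots,e_s$ be the unit vectors of $\mathbb R^{s+1}$. For real $y$ we define a matrix $A(y)=A_{s,\xi}(y)$. It has one column for each possible instruction, namely

$$e_j,\qquad e_j-e_i-e_{i'},\qquad e_j-\xi_le_i\qquad(2\le j\le s),$$

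and four further columns

$$e_0,\qquad e_1,\qquad e_0+e_1,\qquad f=e_0+e_s-ye_1 .$$

The matrix contains an identity submatrix and has at most three nonzeros per column. Its entries lie in $\{0,1,-1,-2,-\xi_1,\dots,-\xi_h,-y\}$. If $h\le s$ and $s$ is large, it has $n\le s^3$ columns.

**Lemma 1.** *Let $P$ be the value of a chain of length $s$, and let $y\ne P$. Then $\bar\chi^*_{A(y)}\ge|y-P|^{-1/4}$. Moreover, $A(y)$ has a basis $I'$ with determinant $\pm(y-P)$ such that $A(y)_{I'}^{-1}e_1$ has a component $1/(P-y)$.*

**Proof.** Let $I$ consist of $e_0$, $e_1$ and the $s-1$ columns of the instructions in the chain. These columns form a unit triangular matrix, so $I$ is a basis.

Modulo the span of the $s-1$ instruction columns, induction on $j$ gives $e_j\equiv P_je_1$ for $j\ge1$. Hence $f\equiv e_0+\eta e_1$, where $\eta=P-y$. The part of the tableau in rows $e_0,e_1$ and columns $e_0+e_1,f$ is therefore

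$$\begin{pmatrix}\tau_{11}&\tau_{12}\\ \tau_{21}&\tau_{22}\end{pmatrix}=\begin{pmatrix}1&1\\1&\eta\end{pmatrix}.$$

Replacing $A(y)$ by $A(y)D$ scales the rows and columns of the tableau. It leaves the ratio $\tau_{11}\tau_{22}/(\tau_{12}\tau_{21})=\eta$ unchanged.

Put $\chi=\bar\chi_{A(y)D}$. By (1), every entry $\tau$ of a tableau of $A(y)D$ satisfies $|\tau|\le\chi$. If $\tau\neq0$, pivoting on it produces a tableau with an entry $1/\tau$, so also $|\tau|\ge1/\chi$. Thus $|\eta|\ge\chi^{-4}$ for every $D$, which is the first assertion.

For the second, obtain $I'$ from $I$ by exchanging $e_1$ for $f$. □

### 3.2. A short computation has few valleys

An algorithm that takes at most $T$ steps unfolds into an algebraic computation tree of depth $O(T)$. We use the following case of Ben-Or's theorem [18]. If a subset of $\mathbb R$ is decided by such a tree of depth $T\ge1$, with square roots and arbitrary real constants allowed, then it has at most $2^{O(T)}$ connected components. The implied constant is absolute.

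**Definition 2.** An integer $y$ is a *valley* of $U:\mathbb R\to\mathbb R$ if $U(y-\delta)>U(y)$ and $U(y+\delta)>U(y)$ for some $\delta\in(0,1/2)$.

**Lemma 2.** *A function computed by an algebraic computation tree of depth $T\ge1$ has at most $2^{O(T)}$ valleys.*

**Proof.** Let $y_1<\dots<y_K$ be valleys, with corresponding numbers $\delta_j$. Let $E_j$ be the set of $\theta>0$ for which there exist $z_j\in[y_j-\delta_j,y_j)$ and $z_j'\in[y_j,y_j+\delta_j)$ with

$$U(z_j+\theta)<U(z_j),\qquad U(z_j'+\theta)>U(z'_j).$$

Writing $U(y_j)-U(y_j-\delta_j)$ and $U(y_j+\delta_j)-U(y_j)$ as telescoping sums shows that $\delta_j/i\in E_j$ for every positive integer $i$.

By the Tarski–Seidenberg theorem, $E_j$ is a finite union of points and intervals. It therefore contains all sufficiently small $\theta>0$. Choose one $\theta$ that lies in every $E_j$.

We have $z_1<z_1'<z_2<\dots<z_K'$. The set $\{z:U(z+\theta)>U(z)\}$ contains every $z'_j$ and no $z_j$, so it has at least $K$ components. It is decided by a tree of depth $2T+O(1)$, and Ben-Or's theorem applies. □

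**Proposition 1.** *Fix $s$ and $\xi$. Suppose that an algorithm bounds $\bar\chi^*_{A(y)}$ within $T$ steps for every admissible $y$. Then there is a test on integers, using three runs of the algorithm, that accepts the value of every chain of length $s$ and accepts at most $2^{c_0T}$ integers. Here $c_0$ is an absolute constant. If the algorithm is rational, the test runs on a Turing machine in time polynomial in $T$, $n$ and the lengths of $\xi$ and $y$.*

**Proof.** Let $U(y)$ be the maximum of 1 and the output on $A(y)$. A rational algorithm might fail at an irrational $y$. In that case we stop it after $T$ steps, or before a division by zero, and put $U(y)=1$. Thus $U$ is computed on all of $\mathbb R$ by a tree of depth $O(T)$.

By Lemma 1, for every chain value $P$ and every admissible $y$,

$$U(y)\ge|y-P|^{-1/4}\qquad\text{if }0<|y-P|\le1. \tag{2}$$

The test is as follows.

*Step 1:* Given an integer $y$, compute $U(y)$ and put $\delta=(2U(y))^{-4}$.

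*Step 2:* Accept if $U(y-\delta)>U(y)$ and $U(y+\delta)>U(y)$. Otherwise reject.

For a rational algorithm, $\delta$ is a rational number of polynomial length. So all three inputs are admissible, and the bound on the running time follows.

If $y$ is a chain value, then (2) gives $U(y\pm\delta)\ge2U(y)$, and the test accepts. Since $\delta\le1/16$, every accepted integer is a valley of $U$. Lemma 2 completes the proof. □

## 4. Generating a long pseudorandom integer by a short chain

To defeat the test, we need a chain whose value looks like a random integer of more than $c_0T$ bits, although $T$ may be far larger than the length of the chain. Fix a keyed family. From now on, $\lambda$ is sufficiently large.

### 4.1. Evaluating a branching program at many inputs at once

Introduce a variable $t_\ell$ for each of the $2\lambda$ literals $\ell$. For a key $k$, define

$$G_k(t)=\sum_{\pi}\ \prod_{j=1}^d t_{\ell_j(\pi)}. \tag{3}$$

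Here $\pi$ ranges over the source–sink paths of the branching program of $F_k$, and $\ell_j(\pi)$ is the label of the $j$th arc of $\pi$. There are at most $2^d$ paths. Substituting $t_\ell=\ell(x)$ gives $F_k(x)$.

We can evaluate $G_k$ layer by layer. The value at a node is the sum, over its incoming arcs, of $t_\ell$ times the value at the tail. So if the $t_\ell$ are multipliers, a chain computes $G_k(t)$ with $O(d^2)$ instructions.

Let $p_1<p_2<\cdots$ be the primes between $2^{\lambda-1}$ and $2^\lambda$. There are more than $2^{\lambda/2}$ of them. We identify each with its binary expansion, so that $\ell(p_j)$ and $F_k(p_j)$ are defined.

Given $1\le M\le2^{\lambda/2}$, put $\Pi=p_1\cdots p_M$. By the Chinese remainder theorem, there are integers $t_\ell\in[0,\Pi)$ with $t_\ell\equiv\ell(p_j)\pmod{p_j}$ for all $j\le M$. For independent keys $k_0,\dots,k_{3\lambda-1}$, put

$$W=\sum_{b=0}^{3\lambda-1}2^bG_{k_b}(t). \tag{4}$$

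**Lemma 3.** *We have $0\le W\le2^{2\lambda dM-\lambda}$, and*

$$W\equiv\sum_{b=0}^{3\lambda-1}2^bF_{k_b}(p_j)\pmod{p_j}\qquad(j=1,\dots,M). \tag{5}$$

**Proof.** Reducing (3) modulo $p_j$ gives (5). Also $W\le2^{3\lambda}2^d\Pi^d\le2^{3\lambda+d+\lambda dM}$, and $4\lambda+d\le\lambda dM$. □

Thus the remainder of $W$ modulo $\Pi$ depends on the keys only through Boolean values of the functions. The quotient may reveal much more, and we have to hide it.

### 4.2. Hiding the quotient recursively

**Theorem 3.** *Let $2\lambda d<B\le2^{\lambda/2}$. There are an integer $Q$ with $2^B\le Q\le2^{2B}$, a fixed vector $\xi$ of at most $d^6$ integers in $[0,Q]$, and a random chain of length $d^6$ with multipliers $\xi$, whose value $Y\in[0,2Q)$ has the following property.*

*Suppose that a test distinguishes $Y$ from a uniform integer in $[0,Q)$ with advantage at least $1/2$. Then the keyed family has a distinguisher with advantage at least $d^{-4}$. This distinguisher applies the test once, to an integer in $[0,2Q)$, and otherwise has Boolean cost $B^{O(1)}$.*

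**Proof.** *Construction.* Put $Q_0=2^{2\lambda d}$, and let $Y_0$ be a uniform integer in $[0,Q_0)$. For $r=1,2,\dots$, put

$$M_r=\left\lfloor\frac{\log Q_{r-1}}{2\lambda d}\right\rfloor\ge1 .$$

Let $\Pi_r$ and $W_r$ be as in Section 4.1, with $M=M_r$ and fresh keys. Define

$$Y_r=\Pi_rY_{r-1}+W_r,\qquad Q_r=\Pi_rQ_{r-1}. \tag{6}$$

Stop at the first $R$ with $Q_R\ge2^B$, and put $Y=Y_R$ and $Q=Q_R$. Since $M_r\le B$ for $r\le R$, there are enough primes. Lemma 3 gives

$$0\le W_r\le2^{-\lambda}Q_{r-1}. \tag{7}$$

*Length of the chain.* From $(\lambda-1)M_r\le\log\Pi_r\le\lambda M_r$ and $M_r\ge\log Q_{r-1}/(4\lambda d)$, we obtain

$$\Big(1+\frac1{8d}\Big)\log Q_{r-1}\le\log Q_r\le\Big(1+\frac1{2d}\Big)\log Q_{r-1}.$$

So $\log Q_r$ at least doubles every $8d$ rounds. Hence $R\le8d\lambda$ and $Q\le2^{2B}$. By (6) and (7), $Y<(1+R2^{-\lambda})Q\le2Q$.

As multipliers we take the numbers $\Pi_r$ and $t_\ell$ of all rounds. There are $R(2\lambda+1)=O(d^3)$ of them, and they do not depend on the keys. A chain computes $Y_0$ by doubling and adding with $O(\lambda d)$ instructions. It computes each $W_r$ by Horner's rule with $O(\lambda d^2)$ instructions. The total is $O(d^5)$, which we pad to $d^6$.

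*Pseudorandomness.* Let $V_r$ be a uniform integer in $[0,Q_r)$, independent of the keys. Let $H_r$ be the result of starting from $V_r$ in place of $Y_r$ and performing rounds $r+1,\dots,R$. Then $H_0$ is distributed as $Y$, and $H_R$ is uniform in $[0,Q)$.

After round $r$, the computation of $H_{r-1}$ holds the number

$$\Pi_rV_{r-1}+W_r=\Pi_r\big(V_{r-1}+\lfloor W_r/\Pi_r\rfloor\big)+(W_r\bmod\Pi_r).$$

We change this number into $V_r$ in three stages. The later rounds use independent keys and are left as they are.

1. Delete the term $\lfloor W_r/\Pi_r\rfloor$. For fixed keys, it shifts a uniform variable with $Q_{r-1}$ values by at most $2^{-\lambda}Q_{r-1}$, by (7). So the distribution changes by at most $2^{-\lambda}$ in total variation.

2. By (5), the keys of round $r$ now enter only through the bits $F_{k_b}(p_j)$. For $b=0,\dots,3\lambda-1$ in turn, replace the bits of key $k_b$ by independent uniform bits.

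3. The residues modulo the $p_j$ are now independent, and each is within $p_j2^{-3\lambda}\le2^{-2\lambda}$ of uniform. Make them exactly uniform, which changes the distribution by at most $M_r2^{-2\lambda}\le2^{-\lambda}$.

The remainder is now uniform in $[0,\Pi_r)$ and independent of $V_{r-1}$. The whole number is therefore uniform in $[0,Q_r)$, as required. All the intermediate distributions lie in $[0,2Q)$, by the estimate used for $Y$.

Over all rounds, stages 1 and 3 change the acceptance probability of the test by at most $2R2^{-\lambda}\le1/4$. Stage 2 makes $3\lambda R\le24d^3$ replacements in total. So one replacement changes the acceptance probability by at least $1/(96d^3)\ge d^{-4}$.

By averaging, we can fix all the other random choices without decreasing this difference. The tested integer is then $\alpha w+\beta$ for fixed integers $\alpha,\beta$ of $O(B)$ bits. Here $w\in[0,\Pi_r)$ is obtained by Chinese remaindering from the $M_r$ bits being replaced and from the fixed bits of that round. Giving the primes and the fixed data as advice yields the distinguisher. □

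### 4.3. The lower bound

**Proof of Theorem 1.** Suppose that an algorithm bounds $\bar\chi_A^*$, on matrices of the stated form, in $T(n)$ steps, where $T$ is nondecreasing. Take the keyed family given by the hypothesis, and put

$$s=d^6,\qquad T=T(d^{18}),\qquad B=\lceil c_0T\rceil+2\lambda d+1 .$$

If $T(n)$ is polynomial, then $B$ is polynomial in $\lambda$. If $T(n)=O(2^{n^\varepsilon})$, then $B=2^{O(\lambda^{18a\varepsilon})}$, and we choose $\varepsilon$ with $18a\varepsilon<\min\{\alpha,1\}$. In both cases $B\le2^{\lambda/2}$ for large $\lambda$.

Let $Q$, $\xi$ and $Y$ be given by Theorem 3. The matrices $A_{s,\xi}(y)$ have the stated form and at most $d^{18}$ columns. The test of Proposition 1 accepts $Y$ with probability 1. It accepts a uniform integer in $[0,Q)$ with probability at most $2^{c_0T-B}\le1/2$.

Theorem 3 now gives, for all large $\lambda$, a distinguisher of cost $B^{O(1)}$ and advantage at least $d^{-4}$. It is Boolean if the algorithm is rational, and real otherwise. In each case this contradicts the hypothesis. □

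**Corollary 1.** *Under the respective hypotheses, the lower bounds of Theorem 1* (i)–(iii) *also hold for computing*

(a) *a positive lower bound on the absolute values of the nonzero $m\times m$ minors of $A$;*

(b) *an upper bound on $\max_I\|A_I^{-1}\|$;*

(c) *an upper bound on the norms of the vertices of $\{x\ge0:Ax=b\}$, given $A$ and $b$.*

**Proof.** The correctness of the algorithm was used only through (2). By the second part of Lemma 1, inequality (2) holds for the reciprocal of the output in (a) and for the output in (b).

For (c), use the matrix $(A(y),-A(y))$, which has twice as many columns, and $b=e_1$. The positive and negative parts of the basic solution for $I'$ form a vertex of norm at least $1/|y-P|$. □

**Corollary 2.** *Theorem 1 also holds for algorithms that use random bits, obey the step bound in the worst case, and return a valid bound with probability at least $1/2$ on each input.*

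**Proof.** Fix $s$ and $\xi$. Let $U_\omega$ be the function in the proof of Proposition 1 when the random string is $\omega\in\{0,1\}^T$. There are at most $2^n$ chain values $P$, since each is determined by a set of columns.

By Ben-Or's theorem, the conditions $U_\omega(y)^4|y-P|\ge1$, over all $\omega$ and $P$, cut the line into $2^{O(T+n)}$ points and intervals. On each piece, every condition has a constant truth value. Given $P$ and a piece containing an admissible $y\ne P$, a random $\omega$ satisfies the condition on that piece with probability at least $1/2$.

By a union bound, there are $O(T+n)$ strings such that the maximum of their functions $U_\omega$ satisfies (2). Add these strings to the advice, and repeat the proof of Theorem 1 with $O(T(T+n))$ in place of $T$. □

## 5. Matrices with few distinct entries

### 5.1. An algorithm

The following lemma is the argument of Frank and Tardos [9], arranged to return a numerical gap.

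**Lemma 4.** *Given $w\in\mathbb R^K$ and an integer $H\ge1$, a rational algorithm computes in $(K+\log H)^{O(1)}$ steps a number $\gamma(w)>0$ with the following property. Every integer vector $z$ with $\|z\|_1\le H$ and $z^{\mathrm T}w\ne0$ satisfies $|z^{\mathrm T}w|\ge\gamma(w)$.*

**Proof.** Put $\gamma(0)=1$. For $w\neq0$, let $\mu=\|w\|_\infty$, $\bar w=w/\mu$ and $\Gamma=2^{K^2}(4H)^K$. By bisection, find a rational vector $\tilde w$ with $\|\tilde w-\bar w\|_\infty\le1/(4H\Gamma)$.

The simultaneous approximation algorithm of [19] finds, in polynomial time, an integer $1\le g\le\Gamma$ and an integer vector $v$ with $\|g\tilde w-v\|_\infty\le1/(4H)$. Then $w'=g\bar w-v$ satisfies $\|w'\|_\infty\le1/(2H)$. Whenever $\bar w_i\in\{0,\pm1\}$, the component $w_i'$ is an integer and hence zero. So $w'$ has smaller support than $w$.

If $z^{\mathrm T}v\ne0$, then $|g\,z^{\mathrm T}\bar w|\ge1/2$. Otherwise $g\,z^{\mathrm T}\bar w=z^{\mathrm T}w'$. We may therefore take

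$$\gamma(w)=\frac{\mu}{g}\min\{1/2,\gamma(w')\}.$$

The recursion has depth at most $K$. If $\bar w$ has a common denominator $\Delta$, then $\Delta w'$ is an integer vector with entries of absolute value at most $\Delta$. So the denominators of the normalized vectors do not grow, and all lengths stay polynomial. □

**Proof of Theorem 2 (i).** Let $w$ list the monomials of degree $m$ in the distinct entries of $A$. There are $K\le(m+1)^q$ of them. Each $m\times m$ minor equals $z^{\mathrm T}w$ for an integer vector $z$ with $\|z\|_1\le m!$. Apply Lemma 4 with $H=m!$. By Cramer's rule and (1), we have $\bar\chi_A\le n\,m!\,\|w\|_\infty/\gamma(w)$. □

### 5.2. Chains with a fixed number of multipliers

The construction in Section 4 uses many multipliers. To manage with a fixed number $h\ge4$, we replace residues by coefficients of a polynomial in $X=(X_1,\dots,X_h)$. We first build a chain with the indeterminates $X_l$ as multipliers, and substitute integers at the end. Implied constants in the rest of this section may depend on $h$.

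Put $N=d^h$, $\Omega=\{0,\dots,N-1\}^h$ and $R=hN^2$. Identify $u\in\Omega$ with the concatenation of the binary expansions of its coordinates, each of length $\lceil\log N\rceil$, padded with zeros to length $\lambda$. This is possible for large $\lambda$, and then $|\Omega|\le2^\lambda$.

Call $\|u\|^2$ the *level* of $u$. For $0\le r\le R$ and $w\in\{0,\dots,d-1\}^h$, define the *cell*

$$S_{r,w}=\{u\in\Omega:\|u\|^2=r,\ u\equiv w\pmod d\}.$$

The cells partition $\Omega$. For a cell $S=S_{r,w}$ and a key $k$, put

$$t_\ell(X)=\sum_{u\in S}\ell(u)X^{(u-w)/d},\qquad G_{k,S}(X)=X^w\,G_k(t(X)).$$

**Lemma 5.** *We have*

$$G_{k,S}(X)=\sum_{u\in S}F_k(u)X^u+E_{k,S}(X).$$

*The polynomial $E_{k,S}$ involves only monomials $X^v$ with $v\in\Omega$ of level less than $r$. Its coefficients are nonnegative integers with sum at most $2^{d+\lambda d}$. A chain computes $G_{k,S}$ with $O(d^2N^4)$ instructions.*

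**Proof.** Expanding (3) gives

$$G_{k,S}=\sum_\pi\ \sum_{u_1,\dots,u_d\in S}\ \prod_{j=1}^d\ell_j(\pi)(u_j)\cdot X^{\bar u},\qquad\bar u=\frac{u_1+\dots+u_d}{d}.$$

The average $\bar u$ is integral because the $u_j$ are congruent modulo $d$. It lies in $\Omega$ by convexity. Its level is

$$\|\bar u\|^2=r-\frac1d\sum_{j}\|u_j-\bar u\|^2 .$$

The terms with $u_1=\dots=u_d=u$ add up to $F_k(u)X^u$, and all other terms have level less than $r$. There are at most $2^d|\Omega|^d$ terms, each with coefficient 0 or 1.

It remains to bound the length of the chain. A literal depends on at most one coordinate of $u$. Hence the conditions $u\in\Omega$, $u\equiv w$ and $\ell(u)=1$ describe a product set $C_1\times\dots\times C_h$.

Let $P$ be a polynomial that has already been computed. Put $P^{(0)}_0=P$ and $P^{(0)}_\rho=0$ for $\rho>0$. For $1\le j\le h$ and $0\le\rho\le r$, compute

$$P^{(j)}_\rho=\sum_{c\in C_j,\ c^2\le\rho}X_j^{(c-w_j)/d}\,P^{(j-1)}_{\rho-c^2}.$$

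Then $P_r^{(h)}=t_\ell P$. There are $O(N^2)$ such sums, and each takes $O(N^2)$ instructions. The layer-by-layer evaluation of $G_k$ needs $O(d^2)$ multiplications by some $t_\ell$, and the factor $X^w$ takes at most $hd$ more instructions. □

### 5.3. The matching lower bound

**Proof of Theorem 2 (ii).** Put $h=q-5\ge4$ and $\beta_r=2d^2(R-r+1)$. With independent keys $k(r,w,b)$, define

$$P(X)=\sum_{r=0}^R\ \sum_w\ \sum_{b=0}^{\beta_r-1}2^b\,G_{k(r,w,b),\,S_{r,w}}(X).$$

There are $J=O(d^2N^5)$ keys. By Lemma 5 and Horner's rule, a chain computes $P$ with $O(d^4N^9)=O(N^{10})$ instructions. We pad its length to $s=N^{11}$.

Following Lemma 5, write the summand of index $r$ as $D_r+E_r$. The polynomial $D_r$ has coefficient $\sum_b2^bF_{k(r,w,b)}(u)$ at each $u\in S_{r,w}$, and no other terms. The polynomial $E_r$ is supported on the levels below $r$. Its coefficients have sum at most

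$$d^h\,2^{\beta_r}\,2^{d+\lambda d}\le2^{\beta_r+2d^2-\lambda}. \tag{8}$$

Let $V_r$ have independent uniform integer coefficients in $[0,2^{\beta_r})$ at the points of level $r$, and no other terms. Take the $V_r$ independent of each other and of the keys, and put

$$H_r=\sum_{\rho<r}V_\rho+\sum_{\rho\ge r}(D_\rho+E_\rho).$$

Then $H_0=P$, and $H_{R+1}=V:=\sum_rV_r$. We pass from $H_r$ to $H_{r+1}$ in two stages.

1. Delete $E_r$. For fixed keys, it shifts the coefficients of $\sum_{\rho<r}V_\rho$. These are independent and uniform on intervals of length at least $2^{\beta_r+2d^2}$. By (8), the distribution changes by at most $2^{-\lambda}$ in total variation.

2. The keys of level $r$ now enter only through Boolean values of their functions. Replace these values by uniform bits, one key at a time. This turns $D_r$ into $V_r$.

Now substitute $X_l=\xi_l=Z^{N^{l-1}}$, where $Z=2^{\beta_0}$. The coefficients of $V$ are the digits of $V(\xi)$ in base $Z$. So $V(\xi)$ is uniform on a set of at least $2^{N^h}$ integers. On the other hand, $P(\xi)$ is the value of a chain of length $s$ with multipliers $\xi$.

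The matrix $A_{s,\xi}(y)$ has at most $h+5=q$ distinct entries and $n\le N^{33}$ columns. Suppose that an algorithm bounds $\bar\chi^*_A$ on such matrices in $T=O(n^{h/34})$ steps. Then $T=o(N^h)$. The test of Proposition 1 always accepts $P(\xi)$, and it accepts $V(\xi)$ with probability $o(1)$.

Stage 1 accounts for at most $(R+1)2^{-\lambda}=o(1)$ of this difference. Hence one of the $J$ replacements in stage 2 changes the acceptance probability by at least $1/(2J)$. Fix all the other random choices by averaging, and give their contribution to the tested integer as advice.

Since $h$ is fixed, $J$, $T$, $n$ and the lengths of all the integers involved are polynomial in $\lambda$. We obtain a distinguisher of polynomial cost and inverse polynomial advantage. It is Boolean if the algorithm is rational, and real otherwise. This contradicts the hypothesis. □

## 6. Concluding remarks

Under the stated hypotheses, the initialization in [2] cannot be completed by cheaply bounding $\bar\chi_A$ in advance. This is not a lower bound for linear programming. An algorithm that solves one instance examines few bases, whereas a bound on $\bar\chi_A$ must be valid for all of them. Together with [7], our result says that solving a linear program is easier than giving any bound on its condition number, if factoring is hard.

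Some hypothesis is unavoidable at present. If $\mathrm P=\mathrm{NP}$ over the reals, a basis maximizing the Frobenius norm of its tableau can be found in polynomial time by fixing its indices one at a time. An unconditional form of Theorem 1 (iii) would therefore separate these classes. The model also matters: if all entries are known to be integers, Hadamard's inequality gives a bound at once. Theorem 1 shows that a single non-integer entry is enough to lose this.

Two questions remain open. The first is whether the Boolean hypothesis (H) already excludes all polynomial-time arithmetic algorithms. The second is whether the lower bound $2^{n^{\varepsilon}}$ can be raised to $2^{\Omega(n)}$ under a plausible assumption.
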